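\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypothesis}
\newtheorem{prob}[theo]{Method}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{An Exponential Separation of Machine Learning Methods for Feedback
Control Laws: Averaged Feedback Learning versus Regression}
\author{Claude}
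\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two ways of learning a feedback law are compared as the state dimension $d$
grows: the \emph{Averaged Feedback Learning Scheme} (AFLS), which minimizes the
mean closed loop cost, and regression on exact optimal data. Given $\eps>0$ and
$A>1$, we construct obstacle problems with dynamics $y'=u$ and running costs
that are smooth uniformly in $d$, for which the following holds when $d$ and the
time horizon are large. Global minimizers of weakly penalized AFLS, over
polynomials of a degree independent of $d$, have mean cost at most $1+\eps$ times
the optimum. Least squares regression has mean cost at least $A$ times the
optimum on every downward closed polynomial space with at most $2^{\delta d}$
basis functions, where $\delta=\delta(\eps,A)>0$. For random obstacles we prove
two further lower bounds. One concerns ridge regression with rotation invariant
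kernels, with sufficiently many samples and a penalty that is not too small. The
other allows arbitrary architectures and bounded losses, provided the training
contains some noise, which can be exponentially small if integrals are exact. For
weak obstacles of the same shape, regression along trajectories with bounded
degree and bounded Hessian is nearly optimal from most initial conditions. The
computational cost of solving the AFLS problem is not addressed.
\end{abstract}

\noindent\textbf{Key words.} optimal feedback control, curse of dimensionality,
data driven methods, lower bounds, semiconcave value function, obstacle problem.

\smallskip
\noindent\textbf{AMS subject classifications.} 49L12, 49N35, 68Q32, 93B52.

\section{Introduction}

Machine learning is used in feedback synthesis mainly because grid based solvers
for the Hamilton--Jacobi--Bellman equation cannot be applied in high dimension.
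Two families of methods are widely used. In the first, a parameterized feedback
law is inserted into the dynamics and the resulting cost, averaged over initial
conditions, is minimized \cite{KW,KVW}. Kunisch and V\'asquez-Varas \cite{KV}
call this the Averaged Feedback Learning Scheme (AFLS). In the second, open loop
problems are solved and the value function or its gradient is fitted to the
solutions, by sparse polynomials \cite{AKK,GAHKK,HKZ}, kernels \cite{EH} or
neural networks \cite{NGK}. For a linear ansatz this regression problem is
convex, which AFLS is not.

The evidence on their relative merits is mixed. The experiments of Zhao and Han
\cite{ZH} favor regression. In \cite{KV}, convergence of AFLS is proved under
hypotheses that allow H\"older continuous value functions, building on
\cite{KV2}, while convergence of regression is proved for value functions of
class $C^2$. On a planar obstacle problem, AFLS is observed there to do better
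when the obstacle is strong. These theorems give sufficient conditions in a fixed
dimension. They do not decide whether regression is really the weaker method, or
whether the choice matters for the curse of dimensionality. The comparison in
high dimension, and an extension of the obstacle problem for this purpose, are
left open in \cite{KV}.

We give such an extension and prove that the gap can be exponential. The obstacle
is a spherical wall around the origin with exponentially many gates. For a strong
wall, a large dimension $d$ and a long horizon, global minimizers of weakly
penalized AFLS are nearly optimal with polynomials of degree independent of $d$.
Both regression methods of \cite{KV} exceed the optimal cost by an arbitrarily
large factor on every downward closed polynomial space of dimension at most
$2^{\delta d}$ (Corollary~\ref{cor:sep}). This happens with exact data, exact
integrals and exact minimization, and although the optimal control is unique for
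almost every initial condition. The proof uses gates placed on a linear code.
For independent random gates, which have no symmetry, we obtain the same failure
for sufficiently sampled and penalized rotation invariant ridge regression
(Theorem~\ref{theo:kernel}), and for any architecture trained on the optimal data
by a slightly noisy procedure (Theorem~\ref{theo:noisy}). If the same wall is
made weak, regression along trajectories with bounded degree and a Hessian
constraint succeeds from most initial conditions (Theorem~\ref{theo:weak}).

The reason for the gap is the following. From a typical initial condition all
gates are at nearly the same distance. Any one of them is therefore good enough,
and AFLS may send the whole ensemble through the same gate. The optimal control
uses the nearest gate, and regression is asked to reproduce this assignment. If
it cannot resolve individual gates it averages over them, and the averaged
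feedback finds none.

That regression averages across discontinuities of an optimal control is known
from practice \cite{TH}, and \cite{BKB} illustrates that a good approximation of
the value function need not give a good controller. Rigorous negative results
come from imitation learning. Simchowitz, Pfrommer and Jadbabaie \cite{SPJ} prove
error amplification that is exponential in the horizon. Closest in spirit to our
results are two examples in discrete settings. Joshi et al.\ \cite{Joshi} show
that copying a correct demonstrator can be impossible while maximizing the reward
is trivial. Viano et al.\ \cite{Viano} show that expert policies can require
exponentially larger classes than their action-value functions. There the
complexity lies in a free choice of the demonstrator or in an observation
decoder. We are not aware of an earlier separation in the dimension for a
deterministic control problem with smooth data. Several of our tools are
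borrowed: the dual distance of linear codes \cite{MS}, the stability of ridge
regression \cite{BE}, and ideas from statistical queries \cite{Kearns} and
differential privacy \cite{MT,HT,Mironov}.

Section~\ref{sec:problem} introduces the control problem, and
Section~\ref{sec:methods} the methods and hypotheses. The main results are stated
and proved in Section~\ref{sec:analysis}. The Appendix establishes the basic
properties of the value function.

\section{Control problem}\label{sec:problem}

For $d\ge2$ and $y_0\in\R^d$ we consider
\begin{equation}\label{P}
V(y_0)=\min\Big\{\int_0^\infty\Big(\ell(y)+\frac12|u|^2\Big)dt\;:\;
u\in L^2((0,\infty);\R^d),\ y'=u,\ y(0)=y_0\Big\}.
\end{equation}
We fix once and for all a function $\chi\in C^\infty(\R;[0,1])$ that is positive
exactly on $(1,2)$, and a nondecreasing $\eta\in C^\infty(\R;[0,1])$ with
$\eta=0$ on $(-\infty,\frac\pi{12}]$ and $\eta=1$ on $[\frac\pi6,\infty)$. The
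dependence of constants on $\chi$ and $\eta$ is not indicated.

\begin{defi}
A \emph{gate set} is a finite nonempty set $K\subset\Sp$ with
$\ip{c}{c'}<\frac12$ for all distinct $c,c'\in K$. Let $a_K(y)\in[0,\pi]$ be the
smallest angle between $y\neq0$ and an element of $K$, and let $a_K(0)=0$. For
$\gamma\ge0$ the running cost is
\begin{equation}\label{cost}
\ell(y)=\ell_K(y)=\frac12|y|^2\Big(1+\gamma\,\chi(|y|)\,\eta(a_K(y))\Big).
\end{equation}
\end{defi}

This has the form of the cost in \cite[Section 5]{KV}, with a different obstacle.
The wall $1<|y|<2$ has its full strength outside the set
\[
G_K=\{y:\ 1<|y|<2,\ a_K(y)<\pi/6\}.
\]
We set $\omega=B(0,3)$, $\Omega=B(0,4)$ and $\lambda=\sqrt{1+\gamma}$. The
uniform probability measures on $\omega$ and $\Sp$ are denoted by $\mu$ and
$\sigma$. Derivatives are measured in the operator norm. We use repeatedly the
bound \cite{Tkocz}
\begin{equation}\label{cap}
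\sigma(\{\xi:\ip{\xi}{c}\ge t\})\le e^{-dt^2/2}\qquad(c\in\Sp,\ 0\le t\le1).
\end{equation}

Two numbers govern the problem in high dimension. The cost of going straight
through the wall from radius $r$ is
\[
W(r)=\int_0^r s\sqrt{1+\gamma\chi(s)}\,ds,\qquad\text{and we set }W_\gamma=W(3).
\]
The \emph{planar problem} is \eqref{P} with $d=2$ and $K=\{(1,0)\}$. We denote
its value function by $U$ and set $U_\gamma=U(z_0)$, where $z_0=(0,3)$. Finally,
let
\[
\Phi_K(y)=|y|\,(\cos a_K(y),\sin a_K(y))\in\R^2,\qquad
\rho_K=\Big(\frac{1+\log(2|K|)}{d}\Big)^{1/2}.
\]

\begin{prop}\label{prop:V}
Let $K$ be a gate set and $\gamma\ge0$.
\begin{enumerate}
\item[(a)] The function $\ell$ is smooth, and each derivative of
$\ell-\frac12|\cdot|^2$ is bounded independently of $d$ and $K$. The function $V$
is semiconcave with a constant depending only on $\gamma$, is $4\lambda$-Lipschitz
on $\overline\Omega$, and satisfies $\frac12|y|^2\le V(y)\le W(|y|)$.
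\item[(b)] An optimal trajectory $y^*(\cdot;y_0)$ exists for every $y_0$. It
solves $y'=-\nabla V(y)$ for $t>0$, tends to $0$, and stays in $\overline\omega$
if $y_0\in\overline\omega$. It is unique if $V$ is differentiable at $y_0$.
\item[(c)] We have $V=U\circ\Phi_K$. If $c\in K$ makes the smallest angle with
$y_0$, then every optimal trajectory from $y_0$ for the gate set $\{c\}$ is
optimal for $K$.
\item[(d)] $\int|\Phi_K-z_0|\,d\mu\le10\rho_K$ and
$\int|V-U_\gamma|\,d\mu\le40\lambda\rho_K$.
\item[(e)] $U_\gamma\le\frac92+2\pi<11$, while
$W_\gamma\ge\sqrt\gamma\int_1^2s\sqrt{\chi(s)}\,ds$.
\end{enumerate}
\end{prop}

The proof is given in the Appendix.

\section{Methods for the construction of feedback laws}\label{sec:methods}

For a locally Lipschitz $u:\R^d\to\R^d$ and $T\in(0,\infty]$, let $\cV_T(y_0,u)$
be the cost on $[0,T]$ of the solution of $y'=u(y)$, $y(0)=y_0$. We set
$\cV_T(y_0,u)=+\infty$ if this solution leaves $\overline\Omega$ during that
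time. For $v\in C^2(\R^d)$ we write $u_v=-\nabla v$.

A \emph{setting} consists of a parameter set $\Theta$, a map
$v:\Theta\to C^2(\R^d)$, a penalty $\cP:\Theta\to[0,\infty)$ and a coefficient
$\alpha\ge0$. The three methods of \cite{KV} read as follows. In the second one
$T$ is finite.

\begin{prob}[AFLS]\label{m:afls}
Minimize $\int\cV_T(y_0,u_{v(\theta)})\,d\mu(y_0)+\alpha\cP(\theta)$ over $\Theta$.
\end{prob}

\begin{prob}[regression along optimal trajectories]\label{m:traj}
Minimize over $\Theta$
\[
\frac12\int\!\!\int_0^T|\nabla v(\theta)-\nabla V|^2(y^*(t;y_0))\,dt\,d\mu(y_0)
+\alpha\cP(\theta).
\]
\end{prob}

\begin{prob}[regression on the domain]\label{m:dom}
Minimize
$\frac1{2|\Omega|}\int_\Omega|\nabla v(\theta)-\nabla V|^2dy+\alpha\cP(\theta)$
over $\Theta$.
\end{prob}

\begin{hypo}[polynomial setting]\label{h:poly}
The set $I\subset\N_0^d$ is finite and downward closed, that is, $k\in I$ and
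$k'\le k$ componentwise imply $k'\in I$. We have
\[
v(\theta)(y)=\sum_{k\in I}\theta_k\prod_{i=1}^d\phi_{k_i}(y_i),
\]
where $\phi_j$ is a polynomial of degree $j$ with $\phi_j(-t)=(-1)^j\phi_j(t)$.
The penalty $\cP:\R^I\to[0,\infty)$ is convex and does not depend on the signs of
the $\theta_k$. For some $L\in(0,\infty]$, the set $\Theta$ consists of all
$\theta\in\R^I$ with $|\nabla^2v(\theta)|\le L$ on $\Omega$.
\end{hypo}

With $L=\infty$ this includes the Sobolev orthonormal bases, the hyperbolic
crosses and the combined $\ell^1$ and $\ell^2$ penalty used in \cite{KV}.

\begin{hypo}[kernel setting]\label{h:kernel}
The set $\Theta=H$ is a separable Hilbert space of functions in $C^2(\R^d)$ on
which the orthogonal group acts by isometries, with the norm scaled so that
$\sup_\Omega|\nabla v|\le\norm{v}_H$. Moreover $v(\theta)=\theta$,
$\cP=\norm{\cdot}_H^2$ and $0<\alpha\le1$.
\end{hypo}

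To treat Monte Carlo integration and general architectures we describe the data
explicitly. For a finite $K\subset\Sp$ let $c_K(y_0)$ be the element making the
smallest angle with $y_0$, with ties broken by a fixed enumeration. On
$Z=\omega\times\Sp$ we define the \emph{data measure}
\begin{equation}\label{data}
\nu=\frac1N\sum_{i=1}^N\delta_{(y_0^i,\,c_K(y_0^i))}\quad(N<\infty),\qquad
\nu=\text{law of }(y_0,c_K(y_0))\text{ under }\mu\quad(N=\infty),
\end{equation}
where the $y_0^i$ are independent samples from $\mu$. By
Proposition~\ref{prop:V}(b) and (c), for almost every $y_0$ the pair
$z=(y_0,c_K(y_0))$ determines $y^*(\cdot;y_0)$, the values of $V$ and $\nabla V$
along it, and $\nabla V(\frac43y_0)$. It does so by a rule that does not depend
on $K$ and commutes with orthogonal maps. Hence the first term in
Methods~\ref{m:traj} and \ref{m:dom} has the form $\int q(\theta,z)\,d\nu(z)$ with
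$N=\infty$, where $q$ does not depend on $K$. Taking $N<\infty$ defines their
Monte Carlo versions. We write $\norm{\nu-\nu'}=\sup_E|\nu(E)-\nu'(E)|$.

\begin{hypo}[learner of resolution $R$]\label{h:noisy}
Let $(u_\theta)_{\theta\in\Theta}$ be any measurable family of locally Lipschitz
feedback laws. The learner assigns measurably to each probability measure $\nu$
on $Z$ a probability measure $\pi_\nu$ on $\Theta$, and returns $u_\theta$ with
$\theta$ drawn from $\pi_\nu$. It has no other information about $K$. For all
measurable $E\subset\Theta$,
\begin{equation}\label{res}
\norm{\nu-\nu'}\le1/R\quad\Longrightarrow\quad\pi_\nu(E)\le8\,\pi_{\nu'}(E)^{1/2}.
\end{equation}
\end{hypo}

\begin{rem}\label{rem:noisy}
Hypothesis~\ref{h:noisy} restricts neither the architecture nor its Lipschitz
constant. It holds in the following two situations.

(i) \emph{Global minimization at temperature $\tau$} \cite{MT}. Let
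$q:\Theta\times Z\to[0,1]$ be any measurable loss, let $\pi_0$ be a probability
measure, and let $\pi_\nu$ be proportional to
$\exp(-\tau^{-1}\int q(\cdot,z)\,d\nu)\,\pi_0$. Then
$\pi_\nu\le e^{2\norm{\nu-\nu'}/\tau}\pi_{\nu'}$, so \eqref{res} holds with
$R=1/\tau$. Suppose that $\Theta$ has $2^b$ elements, as for a network stored in
$b$ bits, and that $\pi_0$ is proportional to $e^{-\alpha\cP/\tau}$. By the Gibbs
variational principle the expected penalized loss is then within $\tau b$ of its
global minimum.

(ii) \emph{Noisy averages}. The learner chooses adaptively $Q$ functions
$q_i:Z\to[0,1]$, and sees only the numbers $\int q_i\,d\nu$ perturbed by
independent $N(0,\tau^2)$ errors. This includes gradient descent on any loss with
bounded or clipped sample gradients and added Gaussian noise, $Q$ being the number
of steps times the number of parameters. The density of $N(t,\tau^2)$ with respect
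to $N(0,\tau^2)$ has second moment $e^{t^2/\tau^2}$. By successive conditioning,
the density of the answers under $\nu$ with respect to those under $\nu'$ has
second moment at most $\exp(Q\norm{\nu-\nu'}^2/\tau^2)$. As in \cite{Mironov}, the
Cauchy--Schwarz inequality gives \eqref{res} with $R=\sqrt Q/\tau$.
\end{rem}

All our lower bounds have the same conclusion.

\begin{defi}
A feedback law $u$ is \emph{blocked on $[0,T]$} if
\begin{equation}\label{blocked}
\cV_T(y_0,u)\ge\frac{W(|y_0|)}{1+\lambda/T}
\end{equation}
for all $y_0\in\omega$ outside a set of $\mu$-measure at most $e^{-d/16}$.
\end{defi}

Since $W'\le3\lambda$ on $[0,3]$ and $\int(3-|y_0|)\,d\mu=3/(d+1)$, a blocked
feedback law satisfies
\begin{equation}\label{blockedmean}
\int\cV_T(\cdot,u)\,d\mu\ge
\frac{(1-e^{-d/16})\,W_\gamma-9\lambda/(d+1)}{1+\lambda/T}.
\end{equation}
For large $d$ and $T$ the right hand side is close to $W_\gamma$, which grows like
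$\sqrt\gamma$. In contrast, the mean optimal cost is below $11$ as soon as
$\lambda\rho_K$ is small.

\section{Convergence analysis}\label{sec:analysis}

The results are collected first, beginning with the positive one for AFLS. Their
proofs occupy the rest of the section.

\begin{theo}\label{theo:afls}
Let $\gamma\ge0$ and $\eps>0$. There exist $n,d_0\in\N$,
$\kappa\in(0,\frac1{32}]$, $L_0,T_0>0$ and a polynomial $p$ in two variables, all
depending only on $\gamma$ and $\eps$, with the following property. Let
$d\ge d_0$, let $K$ be a gate set with $|K|\le e^{\kappa d}$, and let $c\in K$.
Then
\[
v_c(y)=p(\ip{c}{y},|y|^2)
\]
has degree at most $n$ and satisfies $|\nabla^2v_c|\le L_0$ on $\Omega$. All its
closed loop trajectories from $\omega$ stay in $\Omega$ and converge exponentially
to $0$, and
\begin{equation}\label{competitor}
\int(\cV_\infty(\cdot,u_{v_c})-V)\,d\mu\le\eps/3 .
\end{equation}
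If $T\in[T_0,\infty]$ and a setting contains $\theta_c$ with $v(\theta_c)=v_c$ and
$\alpha\cP(\theta_c)\le\eps/3$, then every solution $\theta^*$ of
Method~\ref{m:afls} satisfies
\[
\norm{\cV_T(\cdot,u_{v(\theta^*)})-V}_{L^1(\mu)}\le\eps .
\]
\end{theo}

\begin{theo}\label{theo:poly}
Let $0<\kappa\le\frac1{32}$, and let $\delta\in(0,\frac12)$ satisfy
$h_2(\delta)<\kappa$, where $h_2$ is the binary entropy. For all sufficiently
large $d$ there is a gate set $K$ with $|K|\le e^{\kappa d}$ such that the
following holds for all $\gamma\ge0$ and $0<T<\infty$. If
Hypothesis~\ref{h:poly} holds with $|I|\le2^{\delta d}$, and $\theta^*$ solves
Method~\ref{m:traj} or Method~\ref{m:dom}, then $u_{v(\theta^*)}$ is blocked on
$[0,T]$.
\end{theo}

\begin{cor}[exponential separation]\label{cor:sep}
Let $\eps>0$ and $A>1$. There exist $\gamma,\delta,T_0>0$ and $n,d_0\in\N$ such
that for every $d\ge d_0$ there is a gate set for which the following holds for
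all $T\in[T_0,\infty)$ and all settings satisfying Hypothesis~\ref{h:poly} with
$L=\infty$.
\begin{enumerate}
\item[(a)] If $I$ contains the at most $(d+1)^n$ indices of total degree at most
$n$, and $\alpha$ is small enough for the setting, then every solution of
Method~\ref{m:afls} satisfies
\[
\int\cV_T(\cdot,u_{v(\theta^*)})\,d\mu\le(1+\eps)\int V\,d\mu .
\]
\item[(b)] If $|I|\le2^{\delta d}$, then for every $\alpha\ge0$ every solution of
Method~\ref{m:traj} or Method~\ref{m:dom} satisfies
\[
\int\cV_T(\cdot,u_{v(\theta^*)})\,d\mu\ge A\int V\,d\mu .
\]
\end{enumerate}
\end{cor}

In the next two theorems the gates are random. We fix $0<\kappa\le\frac1{32}$, set
$M=\lfloor e^{\kappa d}\rfloor$, and let $K=\{c_1,\dots,c_M\}$ consist of
independent points with law $\sigma$, independent of the samples in \eqref{data}.
For $N\in\N\cup\{\infty\}$ we write $N_*=\min(N,M)$. The dimension is assumed
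large in terms of $\kappa$, and $C_\gamma$ denotes constants depending only on
$\gamma$.

\begin{theo}\label{theo:kernel}
Let Hypothesis~\ref{h:kernel} hold, let $1\le T<\infty$, and let $v^*$ solve
Method~\ref{m:traj} or Method~\ref{m:dom} with the data \eqref{data}. With
probability at least $1-C_\gamma T^5d/(\alpha^3N_*)$, the set $K$ is a gate set
and $u_{v^*}$ is blocked on $[0,T]$.
\end{theo}

\begin{theo}\label{theo:noisy}
Let Hypothesis~\ref{h:noisy} hold with $R\le N_*/(5d)$, and apply the learner to
the data \eqref{data}. With probability at least $1-C_\gamma e^{-d/32}$, the set
$K$ is a gate set and the learned feedback law is blocked on $[0,T]$ for every
$T\in(0,\infty]$.
\end{theo}

\begin{rem}
If $\kappa$ is as in Theorem~\ref{theo:afls}, that theorem applies to the same
random problems. As an example for Theorem~\ref{theo:kernel}, let $H$ be the
native space of the kernel $e^{\ip{x}{y}}$, with its norm multiplied by
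$\sqrt{17}\,e^8$. The squared norm of $\ip{c}{y}^i|y|^{2j}$ is at most a constant
times $(i+2j)!\,d^j$, so $\norm{v_c}_H^2=O(d^{n/2})$. Fix $T\ge\max(T_0,1)$ and
take $\alpha=d^{-n}$. Then Method~\ref{m:afls} is $\eps$-optimal for large $d$,
whereas regression with any $N\ge d^{3n+2}$ is blocked with probability
$1-O(1/d)$. In Theorem~\ref{theo:noisy} with $N=\infty$ one may take
$\tau=e^{-\kappa d/2}$ and $b\le e^{\kappa d/4}$ in Remark~\ref{rem:noisy}(i).
This covers networks of exponential size whose loss is globally minimized by that
rule up to an exponentially small expected error.
\end{rem}

The last result shows that the number of gates alone does not defeat regression.

\begin{theo}\label{theo:weak}
Let $0\le\gamma\le\frac12$. There is $L_1>0$ such that for all
$L\in[L_1,\infty)$, $T\in(0,\infty)$ and $\eps>0$ there exist $n,d_0\in\N$ and
$\kappa>0$ with the following property. Let $d\ge d_0$, let $K$ be a gate set with
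$|K|\le e^{\kappa d}$, and let Hypothesis~\ref{h:poly} hold with this $L$, with
$I$ containing all indices of total degree at most $n$, and with $\alpha$ small
enough for the setting. Then every solution of Method~\ref{m:traj} satisfies
$\cV_T(\cdot,u_{v(\theta^*)})\le V+\eps$ outside a set of $\mu$-measure at most
$\eps$.
\end{theo}

\subsection{Costs on a finite horizon}

We use throughout the inequality
\begin{equation}\label{amgm}
\ell(y)+\tfrac12|y'|^2\ge\sqrt{2\ell(y)}\,|y'|\ge|y|\,|y'|,
\end{equation}
whose first part is an equality when $|y'|=\sqrt{2\ell(y)}$.

\begin{lemma}\label{lem:T}
Let $T\in(0,\infty]$ and let $y$ be a trajectory from $y_0$ with cost $J<\infty$
on $[0,T]$. Then $V(y_0)\le(1+\lambda/T)J$. If $y$ does not meet $G_K$, then also
$W(|y_0|)\le(1+\lambda/T)J$.
\end{lemma}

\begin{proof}
It suffices to treat $T<\infty$. Let $t_0$ minimize $|y|$ on $[0,T]$. Then
$J\ge T|y(t_0)|^2/2$, and therefore
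$V(y(t_0))\le W(|y(t_0)|)\le\lambda|y(t_0)|^2/2\le\lambda J/T$. The first claim
follows from $V(y_0)\le J+V(y(t_0))$. Outside $G_K$ we have
$\sqrt{2\ell(y)}=W'(|y|)$. In the second case \eqref{amgm} thus gives
$J\ge W(|y_0|)-W(|y(t_0)|)$.
\end{proof}

\subsection{Near optimality of AFLS}

Let $D\subset\R^2$ be the open disc of radius $\frac72$ around $0$, and let
$D_+=D\cap\{z_2>0\}$.

\begin{lemma}\label{lem:planar}
For every $\eps'>0$ there is a polynomial $w$ on $\R^2$, even in $z_2$, with the
following properties. The flow of $-\nabla w$ maps $\overline D$ into itself and
converges there to $0$ at a uniform exponential rate. Its infinite horizon cost
$J$ in the planar problem is continuous on $\overline D$, and
$J(z_0)<U_\gamma+\eps'$.
\end{lemma}

\begin{proof}
Let $\varrho=\sqrt{2\ell}$ for the planar cost. It is continuous, smooth and
positive away from $0$, and equal to $|z|$ for $|z|\le1$. We call the integral of
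$\varrho$ along a curve its weighted length.

\emph{Step 1: a nearly optimal arc.} Take an optimal trajectory from $z_0$ and
replace $z_2$ by $|z_2|$. Stop it when it is close to $0$ and join it to $0$ by a
segment. By \eqref{amgm} this gives a rectifiable curve of weighted length less
than $U_\gamma+\eps'$. This strict inequality survives if we pass to a fine
inscribed polygon, move the inner vertices slightly into $D_+$, delete loops, and
round the corners. We reverse the curve and prolong it a little beyond $z_0$. The
result is a smooth embedded arc $\zeta:[0,S+b]\to D_+\cup\{0\}$, parameterized by
arc length, such that for some unit vector $e$ and some $0<b<\frac12$
\[
\zeta(s)=se\ \text{ for }s\le2b,\qquad\zeta(S)=z_0,\qquad
\int_0^S\varrho(\zeta(s))\,ds<U_\gamma+\eps'.
\]

\emph{Step 2: a potential with the right values on the arc.} Choose
$0\le\varphi\in C_c^\infty((0,S+b))$ that is positive on $[b,S]$. Using a tubular
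neighborhood, extend $-\varphi(s)\zeta'(s)$ to a smooth vector field with compact
support in $D_+$, and extend it to the lower half plane by reflection. Let $\Psi$
be its flow map at a large time. Then $\Psi(\zeta(s))=\zeta(\iota(s))$, where
$\iota'>0$, $\iota(s)=s$ near $0$, and $\iota(S)\le b$. Pick $S'\in(S,S+b)$ with
$\iota(S')\le2b$.

The function $g=\frac12|\Psi|^2$ is even in $z_2$, has $0$ as its only critical
point, and equals $\frac12|z|^2$ near $0$ and near $\partial D$. On $[0,S']$ we
have $g(\zeta(s))=\frac12\iota(s)^2$. Hence there is a smooth $h$ with $h'>0$ and
$h(t)=t$ near $0$ such that $\tilde w=h\circ g$ satisfies
\[
\tilde w(\zeta(s))=\int_0^s\varrho(\zeta(s'))\,ds'\qquad(0\le s\le S').
\]

\emph{Step 3: the right gradient on the arc.} We use the tubular coordinates
$(s,r)\mapsto\zeta(s)+r\zeta'(s)^\perp$. The function $\partial_r\tilde w(s,0)$
vanishes for small $s$, so it agrees on $[0,S]$ with some
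$f\in C_c^\infty((0,S'))$. Take $\psi\in C_c^\infty((-1,1))$ equal to $1$ near
$0$, and set
\[
\bar w=\tilde w-r\,\psi(r/r_0)f(s),
\]
with the mirror image of this correction in the lower half plane. For small $r_0$
the correction is supported in a thin tube inside $D_+$, and on its support
$\partial_s\bar w=\varrho(\zeta(s))+O(r_0)>0$. Thus $0$ is the only critical point
of $\bar w$. Moreover $\bar w=\frac12|z|^2$ near $0$, and
$\ip{\nabla\bar w}{z}>0$ on $\partial D$. For $s\le S$ we have
$\nabla\bar w(\zeta(s))=\varrho(\zeta(s))\zeta'(s)$. The trajectory of
$-\nabla\bar w$ from $z_0$ therefore follows $\zeta$ with speed $\varrho$, and its
cost is less than $U_\gamma+\eps'$.

\emph{Step 4: polynomial approximation.} Every minimizer of $\bar w$ on
$\overline D$ is interior and hence equal to $0$. Thus $\bar w$ is comparable to
$|z|^2$ on $\overline D$, and $|\nabla\bar w|$ is comparable to $|z|$. Choose
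polynomials $w_j\to\bar w$ in $C^2(\overline D)$. After symmetrizing them and
subtracting their linear parts, they are even in $z_2$ and
$|\nabla w_j-\nabla\bar w|\le o(1)|z|$. For large $j$ the disc $\overline D$ is
forward invariant under $-\nabla w_j$, and along this flow
\[
\frac{d}{dt}\bar w=-\ip{\nabla\bar w}{\nabla w_j}\le-\tfrac12|\nabla\bar w|^2
\le-c_0\bar w
\]
with $c_0>0$ independent of $j$. So trajectories and controls decay exponentially,
uniformly in $j$ and in the initial condition. By dominated convergence the cost
of $w_j$ is continuous on $\overline D$, and at $z_0$ it converges to the cost of
$\bar w$. We take $w=w_j$ with $j$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:afls}]
Take $w$ from Lemma~\ref{lem:planar} with $\eps'=\eps/6$, and let $n$ be its
degree. Write $w=\sum a_{ij}z_1^iz_2^{2j}$ and set
$p(s,t)=\sum a_{ij}s^i(t-s^2)^j$. Then $v_c$ has degree at most $n$. The chain
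rule bounds $\nabla^2v_c$ on $\Omega$ independently of $d$.

The vector $\nabla v_c(y)$ lies in the span of $c$ and $y$. Every two-dimensional
subspace containing $c$ is therefore invariant, and on it $v_c$ and $\ell_{\{c\}}$
coincide with $w$ and the planar cost. This gives the claims on the trajectories.
Since $\ell_K\le\ell_{\{c\}}$, it also gives
$\cV_\infty(\cdot,u_{v_c})\le J\circ\Phi_{\{c\}}$ on $\omega$. By
Proposition~\ref{prop:V}(d) for the gate set $\{c\}$ and the continuity of $J$,
\[
\int J\circ\Phi_{\{c\}}\,d\mu\to J(z_0)<U_\gamma+\eps/6\qquad(d\to\infty),
\]
and the integral does not depend on $c$. For $\kappa$ small and $d$ large we have
$40\lambda\rho_K\le\eps/6$, so that $\int V\,d\mu\ge U_\gamma-\eps/6$. This proves
\eqref{competitor}.

Let $\cV^*=\cV_T(\cdot,u_{v(\theta^*)})$. Comparing $\theta^*$ with $\theta_c$
yields $\int(\cV^*-V)\,d\mu\le2\eps/3$. By Lemma~\ref{lem:T},
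$(V-\cV^*)^+\le\lambda V/T\le\lambda W_\gamma/T$ on $\omega$. Hence
\[
\norm{\cV^*-V}_{L^1(\mu)}=\int(\cV^*-V)\,d\mu+2\int(V-\cV^*)^+d\mu
\le\frac{2\eps}3+\frac{2\lambda W_\gamma}{T},
\]
and we can take $T_0=6\lambda W_\gamma/\eps$.
\end{proof}

\subsection{Polynomial regression}

We choose the gates so that the problem has few symmetries, while a polynomial of
moderate size with these symmetries must have many more. The first lemma is the
classical random coding argument; see \cite{MS}.

\begin{lemma}\label{lem:code}
Let $\kappa$ and $\delta$ be as in Theorem~\ref{theo:poly}. For large $d$ there is
a subgroup $\mathcal C$ of the multiplicative group $\{\pm1\}^d$ with
$|\mathcal C|\le2^{\kappa d}$ such that
\begin{enumerate}
\item[(i)] every element other than $(1,\dots,1)$ has more than $d/4$ negative
entries;
\item[(ii)] for every nonempty $F\subset\{1,\dots,d\}$ with $|F|\le\delta d$ there
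is $s\in\mathcal C$ with $\prod_{i\in F}s_i=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor\kappa d\rfloor$, let $B$ be a uniformly random $m\times d$ matrix
over $\mathbb F_2$, and let $\mathcal C$ consist of the vectors
$((-1)^{(xB)_i})_i$ with $x\in\mathbb F_2^m$. For $x\ne0$ the vector $xB$ is
uniform. By Hoeffding's inequality it has at most $d/4$ nonzero entries with
probability at most $e^{-d/8}$. Property (ii) fails for $F$ only if the columns of
$B$ indexed by $F$ sum to zero, which has probability $2^{-m}$. There are at most
$2^{h_2(\delta)d}$ such sets $F$. The total probability of failure is at most
$2^me^{-d/8}+2^{h_2(\delta)d-m}$, which tends to $0$.
\end{proof}

By (i), $K=\mathcal C/\sqrt d$ is a gate set. For $s\in\{\pm1\}^d$ let
$R_s=\operatorname{diag}(s)$.

\begin{lemma}\label{lem:orthant}
Let $K=\mathcal C/\sqrt d$, and let Hypothesis~\ref{h:poly} hold with
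$|I|\le2^{\delta d}$. If $v(\theta)\circ R_s=v(\theta)$ for all $s\in\mathcal C$,
then $u_{v(\theta)}$ is blocked on $[0,T]$ for every $T\in(0,\infty]$.
\end{lemma}

\begin{proof}
A downward closed set containing an index with $j$ nonzero entries has at least
$2^j$ elements. So for $k\in I$ the set $F(k)=\{i:k_i\text{ is odd}\}$ has at most
$\delta d$ elements. Composition with $R_s$ multiplies $\theta_k$ by
$\prod_{i\in F(k)}s_i$. By Lemma~\ref{lem:code}(ii), $\theta_k=0$ unless $F(k)$ is
empty. Thus $v(\theta)$ is even in each variable separately.

Consequently every hyperplane $\{y_i=0\}$ is invariant for the closed loop, and no
coordinate of a trajectory changes its sign. For $c\in K$ let $E_c$ be the set of
indices at which $c$ and $y_0$ have the same sign. Along the trajectory from $y_0$,
\[
\ip{c}{y(t)}\le\frac1{\sqrt d}\sum_{i\in E_c}|y_i(t)|
\le\sqrt{|E_c|/d}\;|y(t)|.
\]
If $|E_c|\le3d/4$ for all $c\in K$, then $\ip{c}{y(t)}\le\cos(\pi/6)|y(t)|$ for
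all $c\in K$. The trajectory then misses $G_K$, and Lemma~\ref{lem:T} gives
\eqref{blocked}. Under $\mu$ the signs of the coordinates of $y_0$ are independent
and uniform. By Hoeffding's inequality the remaining initial conditions have
measure at most $|K|e^{-d/8}\le e^{-d/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:poly}]
Take $K=\mathcal C/\sqrt d$. For $s\in\mathcal C$ the map $R_s$ preserves $K$,
$\ell$, $\omega$ and $\Omega$. Hence $V\circ R_s=V$, and
$y^*(t;R_sy_0)=R_sy^*(t;y_0)$ for almost every $y_0$. So the sign change of
$\theta$ that corresponds to $v(\theta)\mapsto v(\theta)\circ R_s$ preserves both
regression losses, as well as $\cP$ and $\Theta$. It maps solutions to solutions.

Both losses are strictly convex in $(\theta_k)_{k\ne0}$. This is clear for
Method~\ref{m:dom}. For Method~\ref{m:traj}, suppose that the gradient of a
polynomial vanishes at $y^*(t;y_0)$ for almost all $(t,y_0)$. Letting $t\to0$, it
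vanishes almost everywhere in $\omega$, so the polynomial is constant. Since $\cP$
and $\Theta$ are convex, any two solutions of the same method differ by a
constant. Evaluating at $0$ we find $v(\theta^*)\circ R_s=v(\theta^*)$, and
Lemma~\ref{lem:orthant} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By Proposition~\ref{prop:V}(e) we can fix $\gamma$ with $W_\gamma\ge33A$. Take the
constants of Theorem~\ref{theo:afls}, with $T_0\ge\lambda$. By
Proposition~\ref{prop:V}(d) and (e) we may decrease $\kappa$ and increase $d_0$ so
that $\int V\,d\mu\le11$ whenever $|K|\le e^{\kappa d}$. Now take $\delta$ and $K$
from Theorem~\ref{theo:poly}. Part (a) follows from Theorem~\ref{theo:afls},
because $\int V\,d\mu\ge\frac12\int|y_0|^2d\mu\ge1$. In (b) the feedback law is
blocked. For large $d$, \eqref{blockedmean} bounds its mean cost from below by
$W_\gamma/3\ge11A$.
\end{proof}

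\begin{rem}\label{rem:equiv}
Lemma~\ref{lem:orthant} does not refer to regression. It applies to every
deterministic method that returns an element of such a polynomial space and
commutes with the reflections of the coordinates. In particular, the minimizers in
Corollary~\ref{cor:sep}(a) must break the symmetry of the problem when
$|I|\le2^{\delta d}$ and $A>1+\eps$. The minimizer of an invariant strictly convex
functional cannot do this. The advantage of AFLS here depends on its nonconvexity.
\end{rem}

\subsection{Random gates}

By \eqref{cap}, $K$ fails to be a gate set with probability at most
$M^2e^{-d/8}\le e^{-d/16}$. The measure $\nu$ is defined in either case. Let $p_j$
be the mass it gives to $\omega\times\{c_j\}$, and let $\nu^j$ be the data measure
of $K\setminus\{c_j\}$ with the same samples. Only the initial conditions assigned
to $c_j$ are affected by its removal. Therefore
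\begin{equation}\label{loo}
\norm{\nu-\nu^j}\le p_j,\qquad\text{and $\nu^j$ is independent of $c_j$.}
\end{equation}

\begin{lemma}\label{lem:cells}
With probability at least $1-2Me^{-d}$ we have $\max_jp_j\le5d/N_*$.
\end{lemma}

\begin{proof}
Let $C_j$ be the spherical cap around $c_j$ with $\sigma(C_j)=d/M$. The set of
directions outside all these caps has expected measure $(1-d/M)^M\le e^{-d}$. Its
measure is thus at most $d/M$ with probability at least $1-Me^{-d}$. A direction
whose nearest gate is $c_j$ lies either in $C_j$ or in no cap. On this event the
directions assigned to any one gate therefore have measure at most $2d/M$, which
settles the case $N=\infty$.

For $N<\infty$ we condition on such a $K$. Then $Np_j$ is binomial with mean at
most $2dN/N_*$, so $\E e^{Np_j}\le e^{4dN/N_*}$. By Markov's inequality,
$p_j>5d/N_*$ has probability at most $e^{-dN/N_*}\le e^{-d}$. It remains to sum
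over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:kernel}]
Let $v_\nu$ minimize $F_\nu(v)=\int q(v,z)\,d\nu+\alpha\norm{v}_H^2$. Since
$|\nabla V|\le4\lambda$ on $\Omega$, we have $F_\nu(0)\le8T\lambda^2$, and hence
$\norm{v_\nu}_H\le3\lambda\sqrt{T/\alpha}$. The derivative of $q(\cdot,z)$ at
$v_\nu$ thus has norm at most
$T(\norm{v_\nu}_H+4\lambda)\le7\lambda T^{3/2}\alpha^{-1/2}$. The functional
$F_{\nu'}$ is $2\alpha$-strongly convex and $DF_\nu(v_\nu)=0$. As in \cite{BE}
this gives
\begin{equation}\label{stab}
\norm{v_\nu-v_{\nu'}}_H\le\frac1{2\alpha}\norm{DF_{\nu'}(v_\nu)-DF_\nu(v_\nu)}
\le7\lambda(T/\alpha)^{3/2}\norm{\nu-\nu'}.
\end{equation}

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a square
integrable function $X$ of finitely many independent variables satisfies
$\E|X-\E X|^2\le\sum_i\E|X-X_i|^2$, whenever $X_i$ does not depend on the $i$-th
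variable. It extends to $H$ by summing over an orthonormal basis. We apply it to
$v^*=v_\nu$, removing one gate or resampling one initial condition at a time. The
latter changes $\nu$ by at most $1/N$. By Lemma~\ref{lem:cells},
$\E\sum_jp_j^2\le\E\max_jp_j\le6d/N_*$. With \eqref{loo} and \eqref{stab} we obtain
\[
\E\norm{v^*-\E v^*}_H^2\le49\lambda^2(T/\alpha)^3\Big(\frac{6d}{N_*}+\frac1N\Big).
\]
By Markov's inequality, and since $e^{-d/16}\le1/N_*$, the following holds with
the stated probability: $K$ is a gate set and $\norm{v^*-\E v^*}_H\le1/(8T)$.

The law of the gates and samples is invariant under orthogonal maps, and $v_\nu$
is equivariant. Hence $\E v^*$ is radial. On the above event, the component of
$\nabla v^*(y)$ orthogonal to $y$ is therefore at most $1/(8T)$ on
$\overline\Omega$.

Let $|y_0|>\frac12$ and $a_K(y_0)\ge\pi/4$. By \eqref{cap} this excludes a set of
measure at most $6^{-d}+Me^{-d/4}\le e^{-d/16}$. We may assume that the trajectory
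stays in $\overline\Omega$ on $[0,T]$. Until $|y|$ first equals $\frac12$, its
direction turns by at most $2T/(8T)<\pi/12$, so it misses $G_K$. If it misses
$G_K$ on all of $[0,T]$, Lemma~\ref{lem:T} gives \eqref{blocked}. Otherwise it
first reaches radius $\frac12$ and then returns to radius $1$. By \eqref{amgm} its
cost is then at least $W(|y_0|)-W(\frac12)+\frac38$, and $W(\frac12)=\frac18$. So
\eqref{blocked} holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:noisy}]
We first show that a trajectory of moderate cost can visit few of the possible
gate positions. Fix $\theta$ and $y_0$, and follow the closed loop trajectory as
long as it exists and $\frac12\int_0^t(|y|^2+|y'|^2)\le W_\gamma$. Let
$\Sigma(\theta,y_0)$ be the set of $c\in\Sp$ such that this piece meets
$G_{\{c\}}$. This set does not depend on $K$.

Consider times $t_1<\dots<t_m$ on this piece at which $|y|\ge1$ and the directions
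of $y$ make pairwise angles of at least $\pi/12$. Then
$|y(t_{i+1})-y(t_i)|\ge2\sin(\pi/24)>\frac14$. Since $|y|\ge\frac34$ on
$B(y(t_i),\frac14)$, each interval $[t_i,t_{i+1}]$ contributes at least
$\frac3{16}$ to $\int|y||y'|$. Hence $m\le1+6W_\gamma$. For a maximal family of
such times, every $c\in\Sigma(\theta,y_0)$ is within the angle
$\frac\pi6+\frac\pi{12}=\frac\pi4$ of some $y(t_i)$. By \eqref{cap},
\begin{equation}\label{few}
\sigma(\Sigma(\theta,y_0))\le(1+6W_\gamma)e^{-d/4}.
\end{equation}

Now fix $y_0$ and let $E(c)=\{\theta:c\in\Sigma(\theta,y_0)\}$. Let $\mathcal A$
be the event of Lemma~\ref{lem:cells}. On $\mathcal A$ we have
$\norm{\nu-\nu^j}\le1/R$ for all $j$. By \eqref{res} and Jensen's inequality,
\[
\E\big[\mathbf 1_{\mathcal A}\,\pi_\nu(E(c_j))\big]
\le8\big(\E\,\pi_{\nu^j}(E(c_j))\big)^{1/2}
\le8(1+6W_\gamma)^{1/2}e^{-d/8}.
\]
The last step uses \eqref{few}, Fubini's theorem and the independence in
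\eqref{loo}.

Call $y_0$ exceptional if $K\cap\Sigma(\theta,y_0)\neq\emptyset$ for the learned
$\theta$. We sum over $j$ and integrate over $y_0$. The expectation of
$\mathbf 1_{\mathcal A}$ times the measure of the exceptional set is then at most
$C_\gamma Me^{-d/8}\le C_\gamma e^{-3d/32}$. By Markov's inequality and
Lemma~\ref{lem:cells}, with probability at least $1-C_\gamma e^{-d/32}$ this
measure is at most $e^{-d/16}$ and $K$ is a gate set.

Let $y_0$ be not exceptional and let $T$ be arbitrary. If
$\cV_T(y_0,u_\theta)\ge W_\gamma$, then \eqref{blocked} holds. Otherwise the piece
considered above includes the whole trajectory on $[0,T]$, because
$\ell\ge\frac12|y|^2$. This trajectory misses $G_K$, and Lemma~\ref{lem:T} gives
\eqref{blocked}.
\end{proof}

\begin{rem}
Some restriction on the learner is necessary. A single datum $(y_0,c)$ reveals a
gate, and a learner that memorizes it and returns $v_c$ is nearly optimal under
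the assumptions of Theorem~\ref{theo:afls}. The data thus contain the needed
information, and it is lost by averaging. We also note that the proofs of
Theorems~\ref{theo:poly} and \ref{theo:noisy} do not rely on the value $+\infty$
assigned to trajectories that leave $\overline\Omega$. They bound the actual cost.
\end{rem}

\subsection{Weak obstacles}

\begin{proof}[Proof of Theorem~\ref{theo:weak}]
We first show that $U(z)=W(|z|)$ in a neighborhood $\mathcal N$ of $z_0$. A planar
trajectory from $z$ that misses the gate costs at least $W(|z|)$, by
Lemma~\ref{lem:T}. The function $h(z)=\frac12(z_2^2-z_1^2)$ satisfies
$|\nabla h|=|z|$ and is negative on the gate, where also $U\ge\frac12$. By
\eqref{amgm}, a trajectory that meets the gate costs at least $h(z)+\frac12$. At
$z_0$ this equals $5$, while $W_\gamma\le\frac92+\frac34\gamma<5$. The claim
follows by continuity.

Let $\widetilde W(y)=W(|y|)$. The trajectory of $-\nabla\widetilde W$ from $y_0$
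costs at most $W(|y_0|)$. By Proposition~\ref{prop:V}(b) and (c), it equals
$y^*(\cdot;y_0)$ for almost every $y_0$ with $\Phi_K(y_0)\in\mathcal N$. By
Proposition~\ref{prop:V}(d), the other initial conditions have measure at most
$C_\gamma\rho_K$.

We have $\widetilde W(y)=g(|y|^2)$ with $g\in C^\infty([0,16])$. Let $L_1-1$ be a
bound for $|\nabla^2\widetilde W|$ on $\Omega$ that is independent of $d$. Given
$\eps'\in(0,1)$, approximate $g$ in $C^2$ by a polynomial. This yields a radial
polynomial $v(\theta_0)$, of a degree $n$ independent of $d$, with
$|\nabla^2v(\theta_0)|\le L_1$ and
$|\nabla v(\theta_0)-\nabla\widetilde W|\le\eps'$ on $\Omega$. Set
\[
e(y_0)=\norm{(\nabla v(\theta^*)-\nabla V)(y^*(\cdot;y_0))}_{L^2(0,T)}.
\]
Comparing $\theta^*$ with $\theta_0$ gives
\begin{equation}\label{smallloss}
\int e^2d\mu\le T(\eps'^2+C_\gamma\rho_K)+2\alpha\cP(\theta_0).
\end{equation}

Let $y$ be the closed loop trajectory of $u_{v(\theta^*)}$. As long as it stays in
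$\Omega$,
\[
|y'-y^{*\prime}|\le L|y-y^*|+|\nabla v(\theta^*)-\nabla V|(y^*),
\]
and Gronwall's lemma gives $|y-y^*|\le\sqrt T\exp(LT)\,e(y_0)$. If this bound is
less than $1$, then $y$ stays in $\Omega$ on $[0,T]$ and
$\norm{y'-y^{*\prime}}_{L^2(0,T)}\le(1+LT\exp(LT))\,e(y_0)$. It follows that
$\cV_T(y_0,u_{v(\theta^*)})\le V(y_0)+Ce(y_0)$, where $C$ depends only on
$\gamma$, $L$ and $T$. The right hand side of \eqref{smallloss} is as small as we
wish if $\eps'$, $\kappa$, $1/d_0$ and $\alpha$ are small. Markov's inequality
completes the proof.
\end{proof}

\section{Conclusions}

For the problems \eqref{P}--\eqref{cost} with a strong wall, the choice of the
training objective decides whether a polynomial ansatz of size $d^{O(1)}$ is
sufficient or whether size $2^{\delta d}$ is still insufficient. The advantage of
AFLS observed in the plane in \cite{KV} thus has a counterpart in high dimension
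that exact data and exact minimization do not remove. Nearly optimal feedback laws
can be simple even when fitting the optimal one by regression is not feasible.

Several questions remain. As in \cite{KV}, the result for AFLS concerns global
minimizers. We do not show that a local method finds them without being given a
gate, and Remark~\ref{rem:equiv} shows that a method which preserves the symmetry
cannot. The degree in Theorem~\ref{theo:afls} is not explicit. Finally, our lower
bounds do not cover noise-free regression with neural networks, or interpolation
of a small data set, where a single gate might be memorized.

\appendix
\section{Properties of the value function}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
(a) and (b). The arguments for $V$ are standard; compare \cite{CS}. The closed
caps of angle $\pi/6$ around the gates are disjoint. Hence
\[
\eta(a_K(y))=1-\sum_{c\in K}\big(1-\eta(a_{\{c\}}(y))\big),
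\]
and near any $y\ne0$ at most one term of the sum is nonzero. After multiplication
by $\chi(|y|)$, each term is one fixed smooth function of $(\ip{c}{y},|y|^2)$,
supported in $1\le|y|\le2$. This gives the claims on $\ell$.

The trajectory of $y'=-\nabla(W(|y|))$ tends to $0$ and has speed
$W'(|y|)\ge\sqrt{2\ell(y)}$. Its cost is at most $\int|y'|^2dt=W(|y_0|)$. The cost
of any trajectory dominates $\frac12\norm{y}_{H^1}^2$. So trajectories of finite
cost tend to $0$, the bound $V\ge\frac12|\cdot|^2$ follows from \eqref{amgm}, and
minimizers exist by the direct method.

A minimizer solves $y''=\nabla\ell(y)$. It therefore belongs to $H^2$, so $y'\to0$,
and conservation of energy gives $|y'|=\sqrt{2\ell(y)}\le\lambda|y|$. Comparing it
with $y+e^{-t}h$ and integrating by parts we obtain
\begin{equation}\label{upper}
V(y_0+h)\le V(y_0)-\ip{y'(0)}{h}+\tfrac14\big(1+\sup|\nabla^2\ell|\big)|h|^2
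\qquad(h\in\R^d).
\end{equation}
Thus $V$ is semiconcave. If $V$ is differentiable at $y_0$, then
$y'(0)=-\nabla V(y_0)$. This determines $y$ and gives the Lipschitz bound.

For $t>0$, the number $V(y(t)+h)$ is at least $V(y_0)$ minus the cost of
$s\mapsto y(s)+sh/t$ on $[0,t]$. This lower bound is smooth in $h$ and is an
equality at $h=0$. Together with \eqref{upper} at $y(t)$, it shows that $V$ is
differentiable at $y(t)$ with gradient $-y'(t)$. Finally, the projection onto
$\overline\omega$ does not increase speeds, and it strictly decreases $\ell$ at
points outside $\overline\omega$. Hence minimizers from $\overline\omega$ stay
there.

(c) The difference $|a_K(y)-a_K(\tilde y)|$ is at most the angle between $y$ and
$\tilde y$. By the law of cosines $\Phi_K$ is $1$-Lipschitz. The planar cost at
$\Phi_K(y)$ equals $\ell_K(y)$. Applying $\Phi_K$ to trajectories gives
$U\circ\Phi_K\le V$. Let $V_c$ be the value function for the gate set $\{c\}$.
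Since $\ell_K\le\ell_{\{c\}}$, and since the problem for $\{c\}$ restricted to a
plane through $0$, $c$ and $y_0$ is the planar problem, we have
\[
V(y_0)\le V_c(y_0)\le U(\Phi_{\{c\}}(y_0))=U(\Phi_K(y_0)).
\]
So equality holds throughout, and both claims follow.

(d) Let $\xi=y_0/|y_0|$ and $X=\max_{c\in K}|\ip{c}{\xi}|$. Then
$|a_K(y_0)-\frac\pi2|\le\frac\pi2X$, and hence
$|\Phi_K(y_0)-z_0|\le3-|y_0|+\frac{3\pi}2X$. By \eqref{cap},
\[
\int X^2d\mu\le\int_0^\infty\min\big(1,2|K|e^{-ds/2}\big)\,\mathrm{d}s=2\rho_K^2 .
\]
Therefore
$\int|\Phi_K-z_0|\,d\mu\le\frac3{d+1}+\frac{3\pi}{\sqrt2}\rho_K\le10\rho_K$. The
second bound follows from (c) and the Lipschitz bound for $U$.

(e) Go from $(0,3)$ straight to $(0,2)$, along the circle of radius $2$ to
$(2,0)$, and straight to $0$, always with speed $\sqrt{2\ell}$. On this path
$\sqrt{2\ell}=|z|$, so its cost is $\frac52+2\pi+2$. The bound for $W_\gamma$ is
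immediate from the definition.
\end{proof}

\end{document}
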